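# Mediated Uncoupled Learning Revisited: A Short Proof of the Excess Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step regressed regression (2Step-RR) learns to predict $Y$ from $X$ using a sample of $(X,U)$ and an independent sample of $(U,Y)$. Yamane et al. (2021) bounded its excess error in terms of Rademacher complexities. Their proof treats the two steps by separate arguments and uses a closure property of the model that their theorem does not assume. In this paper, we give a short proof consisting of one orthogonality calculation and one lemma on ordinary least squares. Under the closure property, or for convex models, it yields the published bound with one complexity term removed. Under the stated hypotheses alone, it yields the same result with two coefficients doubled. Some such correction is unavoidable: we show by counterexamples that each of these two coefficients is too small as published.

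## 1. Introduction

Regression normally requires examples in which an input $X$ and an output $Y$ are recorded together. In *mediated uncoupled learning* (Yamane et al., 2021), each is recorded only with a third variable $U$. For instance, one dataset may attach captions to images while another attaches sentiment labels to texts. 2Step-RR regresses $Y$ on $U$ and then regresses the resulting predictions on $X$. The main theorem of Yamane et al. (2021, Section 5.4) is a finite-sample error bound for this method, from which its consistency follows.

The difficulty is that the second regression has an estimated target. A model that is correct for the true target can be misspecified for the estimated one, and the original proof does not cover this case.

Our proof looks at the *difference between the errors of the two steps*. Its squared norm is at most the sum of the two excess risks, even when the second regression is misspecified. What remains is to bound the excess risk of a single least-squares fit, which we do once and use twice. We then examine the constants and obtain, as a by-product, a short proof of the theorem of Yamane et al. connecting 2Step-RR with its jointly trained variant.

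## 2. Problem Setup

Let $S_X=\{(X_i,U_i)\}_{i=1}^n$ and $S_Y=\{(U'_j,Y'_j)\}_{j=1}^{n'}$ be independent i.i.d. samples from the corresponding marginals of $(X,U,Y)$. We identify $f$ with $f(X)$ and $h$ with $h(U)$, and write $\|\cdot\|$ for the $L^2$-norm with the training data held fixed. Put
$$h^*:=\mathbb E[Y\mid U],\qquad f^*:=\mathbb E[h^*\mid X],\qquad f^\dagger:=\mathbb E[Y\mid X].$$
Throughout, we assume that
$$\mathbb E[Y\mid U,X]=\mathbb E[Y\mid U],\qquad h^*\in\mathcal H,\qquad f^*\in\mathcal F, \tag{1}$$
where $\mathcal H$ and $\mathcal F$ are the models for the two steps. The tower property gives $f^*=f^\dagger$. Hence the excess mean squared error of $f$ is $\|f-Y\|^2-\|f^\dagger-Y\|^2=\|f-f^*\|^2$.

2Step-RR computes
$$\widetilde h\in\operatorname*{argmin}_{h\in\mathcal H}\sum_{j=1}^{n'}(h(U'_j)-Y'_j)^2,\qquad 
\widetilde f\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{i=1}^{n}(f(X_i)-\widetilde h(U_i))^2 .$$
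As in the original paper, we take the existence of minimizers and the measurability of estimators and suprema as given.

Suppose that $|f|\le C_{\mathcal F}$ for $f\in\mathcal F$, $|h|\le C_{\mathcal H}$ for $h\in\mathcal H$, and $|Y|\le C_{\mathcal Y}$. (The original statement omits the absolute values, but its proof uses them.) For $\delta\in(0,1)$, define
$$A:=C_{\mathcal F}+C_{\mathcal H},\qquad B:=C_{\mathcal H}+C_{\mathcal Y},\qquad \varepsilon_m:=\sqrt{\tfrac2m\log\tfrac1\delta}.$$
We exclude the trivial case $A=0$. The Rademacher complexity of a class $\mathcal G$ of functions of a variable $V$ is
$$\mathfrak R_m(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_ig(V_i),$$
where the $V_i$ are copies of $V$, the $\sigma_i$ are uniform signs, and all are independent.

Several earlier works study related procedures. Foster and Syrgkanis (2019) fix a first-stage estimate by sample splitting and use strong convexity to convert the second-stage excess risk into an estimation error. Dao et al. (2021) apply this scheme to knowledge distillation. Our Lemma 1 is an explicit squared-loss version of that idea. Xia and Wainwright (2024) analyze a procedure very close to 2Step-RR and obtain faster rates through a longer argument with localized complexities. Yamane et al. (2023) extend mediated uncoupled learning to Bregman divergences. Our Lemma 2 is the usual Rademacher argument (Bartlett and Mendelson, 2002), kept in exponential-moment form.

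## 3. Existing Approach Based on an Auxiliary Regression Function

Yamane et al. (2021) state that, under Eq. (1), with probability at least $1-\delta$,
$$\|\widetilde f-f^\dagger\|^2\le 8A\big(\mathfrak R_n(\mathcal F)+\mathfrak R_n(\mathcal H)\big)+4A^2\varepsilon_n+8B\,\mathfrak R_{n'}(\mathcal H)+2B^2\varepsilon_{n'}. \tag{2}$$
Their proof splits the error at $\bar g:=\mathbb E[\widetilde h(U)\mid X]$, where $\widetilde h$ is held fixed. It controls $\widetilde f-\bar g$ by a uniform deviation bound over the class $\mathcal F-\mathcal H$. It then relates $\bar g-f^*$ to $\widetilde h-h^*$ and derives a second uniform deviation bound over $\mathcal H$.

However, the first part uses the optimality of $\widetilde f$ against $\bar g$. This is justified when $\bar g\in\mathcal F$, a closure property analogous to Bellman completeness in reinforcement learning (Chen and Jiang, 2019). It does not follow from Eq. (1), and Section 5.1 shows that Eq. (2) can fail without it.

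## 4. Proposed Proof

We prove the following theorem, which covers the situation both with and without the closure property.

**Theorem 1.** *Under Eq. (1), with probability at least $1-\delta$,*
$$\|\widetilde f-f^\dagger\|^2\le 8A\,\mathfrak R_n(\mathcal F)+2A^2\varepsilon_n+\kappa\Big(8B\,\mathfrak R_{n'}(\mathcal H)+2B^2\varepsilon_{n'}\Big), \tag{3}$$
*where $\kappa=2$. If $\bar g\in\mathcal F$ almost surely, or if $\mathcal F$ is convex, the bound holds with $\kappa=1$, and in particular Eq. (2) holds.*

In either case, 2Step-RR is consistent when the two complexities tend to zero. If they are $\mathcal O(1/\sqrt n)$ and $\mathcal O(1/\sqrt{n'})$, the excess error is $\mathcal O_p(1/\sqrt n+1/\sqrt{n'})$.

### 4.1. Reduction to Two Excess Risks

For $f\in\mathcal F$ and $h\in\mathcal H$, the excess risks of the two steps are
$$\Delta_X:=\|f-h\|^2-\inf_{g\in\mathcal F}\|g-h\|^2,\qquad \Delta_Y:=\|h-Y\|^2-\inf_{g\in\mathcal H}\|g-Y\|^2 .$$

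**Lemma 1.** *We have $\|f-f^*\|^2\le2\Delta_X+2\kappa\Delta_Y$ with $\kappa=2$. If $\mathbb E[h\mid X]\in\mathcal F$ or $\mathcal F$ is convex, we may take $\kappa=1$.*

*Proof.* Let $d:=f-f^*$ and $e:=h-h^*$. Since $Y-h^*$ is orthogonal to functions of $U$, we have $\Delta_Y=\|e\|^2$. For $g\in\mathcal F$, write $g-h=(g-f^*-e)+(f^*-h^*)$. Since $f^*-h^*$ is orthogonal to functions of $X$, the difference $\|g-h\|^2-\|g-f^*-e\|^2$ does not depend on $g$. Hence
$$\|d-e\|^2\le\Delta_X+\|g-f^*-e\|^2\qquad\text{for every }g\in\mathcal F. \tag{4}$$
Taking $g=f^*$ gives $\|d-e\|^2\le\Delta_X+\Delta_Y$, and so
$$\|d\|^2\le2\|d-e\|^2+2\|e\|^2\le2\Delta_X+4\Delta_Y .$$

The two special cases only change the choice of $g$.

- If $g=\mathbb E[h\mid X]$ is in $\mathcal F$, then $v:=g-f^*$ is the orthogonal projection $\mathbb E[e\mid X]$. Thus $\|v\|^2\le\Delta_Y$, and Eq. (4) becomes $\|d-v\|^2\le\Delta_X$ by Pythagoras' theorem. Therefore $\|d\|^2\le2\Delta_X+2\Delta_Y$.
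- If $\mathcal F$ is convex, take $g=(f+f^*)/2$. The parallelogram law and Eq. (4) give $\|d\|^2=2\|d-e\|^2+2\|e\|^2-4\|d/2-e\|^2\le2\Delta_X+2\Delta_Y$. ∎

### 4.2. Excess Risk of a Single Least-squares Fit

The next lemma does not require a correctly specified model. It uses symmetrization, contraction, and McDiarmid's inequality, which the original proof also uses. They are stated in Appendix A.

**Lemma 2.** *Let $(V_i,T_i)_{i=1}^m$ be i.i.d. copies of $(V,T)$. Suppose that $|g|\le C$ for $g\in\mathcal G$ and $|T|\le C'$, and put $b:=C+C'$. Let $L(g):=\mathbb E[(g(V)-T)^2]$, and let $\widehat g$ minimize its empirical version $\widehat L$ over $\mathcal G$. Then, for every $\lambda\ge0$,*
$$\mathbb E\exp\Big(\lambda\big(L(\widehat g)-\inf_{\mathcal G}L\big)\Big)\le\exp\Big(4\lambda b\,\mathfrak R_m(\mathcal G)+\frac{\lambda^2b^4}{2m}\Big).$$

*Proof.* Let $D:=L-\widehat L$ and fix $g_0\in\mathcal G$. Since $\widehat L(\widehat g)\le\widehat L(g_0)$,
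$$L(\widehat g)-L(g_0)\le Z:=\sup_{g\in\mathcal G}D(g)-D(g_0).$$
We have $\mathbb E D(g_0)=0$, and $t\mapsto(t-T_i)^2$ is $2b$-Lipschitz on $[-C,C]$. Symmetrization and contraction therefore give $\mathbb EZ\le4b\,\mathfrak R_m(\mathcal G)$. Every loss lies in $[0,b^2]$, so replacing one observation changes $Z$ by at most $2b^2/m$. McDiarmid's inequality gives $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2b^4/(2m)}$. This proves the claim with $L(g_0)$ in place of the infimum. Now let $L(g_0)$ tend to $\inf_{\mathcal G}L$. ∎

### 4.3. Combining the Two Steps

*Proof of Theorem 1.* By Lemma 1 with $(f,h)=(\widetilde f,\widetilde h)$, the error is at most $M:=2\Delta_X+2\kappa\Delta_Y$. Given $S_Y$, the quantity $\Delta_Y$ is fixed and the pairs $(X_i,\widetilde h(U_i))$ are i.i.d. Apply Lemma 2 conditionally to $\Delta_X$ with $b=A$, and then to $\Delta_Y$ with $b=B$. We obtain $\mathbb Ee^{\lambda M}\le e^{\lambda\mu+\lambda^2s^2/2}$, where
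$$\mu:=8A\,\mathfrak R_n(\mathcal F)+8\kappa B\,\mathfrak R_{n'}(\mathcal H),\qquad s^2:=\frac{4A^4}{n}+\frac{4\kappa^2B^4}{n'}.$$
Let $t:=\sqrt{2\log(1/\delta)}$. Markov's inequality with $\lambda=t/s$ gives $\Pr(M>\mu+st)\le e^{-t^2/2}=\delta$. Finally, $st\le2A^2\varepsilon_n+2\kappa B^2\varepsilon_{n'}$. ∎

## 5. Further Analysis

This section examines the factor $\kappa$ and gives a second application of Lemma 1. Neither part is needed for Theorem 1.

### 5.1. Discussion on the Constants

For $\kappa=2$, exactly two coefficients of Eq. (3) exceed those of Eq. (2). Each of the two must be increased, however large the remaining coefficients are made.

**Proposition 1.** *Let $c_1,\dots,c_4\ge0$ be constants. Suppose that, for every problem as in Section 2 and all $n$, $n'$, and $\delta$,*
$$\|\widetilde f-f^\dagger\|^2\le c_1A\big(\mathfrak R_n(\mathcal F)+\mathfrak R_n(\mathcal H)\big)+c_2A^2\varepsilon_n+c_3B\,\mathfrak R_{n'}(\mathcal H)+c_4B^2\varepsilon_{n'} \tag{5}$$
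*with probability at least $1-\delta$. Then $c_3>8$ and $c_4>2$.*

Appendix B gives the counterexamples. They have a joint density, and all their hypotheses take values in the output space, as in the original setup. We do not claim that $\kappa=2$ is the smallest valid factor.

Eq. (3) with $\kappa=2$ still implies Eq. (2) whenever $n\le n'$ and $C_{\mathcal Y}\le C_{\mathcal F}$. In that case $B\le A$ and $\varepsilon_{n'}\le\varepsilon_n$, and averaging over subsamples of size $n$ gives $\mathfrak R_{n'}(\mathcal H)\le\mathfrak R_n(\mathcal H)$. The extra copy of the bracket in Eq. (3) is then at most $8A\,\mathfrak R_n(\mathcal H)+2A^2\varepsilon_n$, which is exactly the part of Eq. (2) that we did not use.

### 5.2. Connection between 2Step-RR and Joint-RR

The jointly trained variant, Joint-RR, has the population objective
$$J_w(f,h):=\frac1w\|f-h\|^2+\frac1{1-w}\|h-Y\|^2,\qquad w\in(0,1).$$
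Yamane et al. (2021, Section 5.1) prove that its minimizers tend to $(f^*,h^*)$ as $w\uparrow1$, using lemmas on continuity and well-separated minima. Lemma 1 replaces those lemmas and supplies a rate.

**Proposition 2.** *Assume Eq. (1), with $Y$ and the members of $\mathcal F$ and $\mathcal H$ only required to be square integrable. Every minimizer $(f_w,h_w)$ of $J_w$ over $\mathcal F\times\mathcal H$ satisfies*
$$\frac14\|f_w-f^*\|^2\le\|h_w-h^*\|^2\le\frac{1-w}{w}\|f^*-h^*\|^2 .$$

See Appendix C for the proof.

## 6. Conclusion

We derived the excess error bound for 2Step-RR from the inequality $\|(f-f^*)-(h-h^*)\|^2\le\Delta_X+\Delta_Y$ and one lemma on least squares. The argument needs no localization, no uniform bound over $\mathcal F-\mathcal H$, and no union bound. It improves the published inequality under the closure property that the original proof uses. Without that property, it increases only the two coefficients that we showed to be too small. Their optimal values remain open.

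## Appendix

### A. Standard Inequalities

Let $\xi_1,\dots,\xi_m$ be i.i.d. copies of a random variable $\xi$.

**Symmetrization** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.2). For a uniformly bounded class $\mathcal L$,
$$\mathbb E\sup_{\ell\in\mathcal L}\Big(\mathbb E\ell(\xi)-\frac1m\sum_{i=1}^m\ell(\xi_i)\Big)\le2\mathfrak R_m(\mathcal L).$$

**Contraction** (Ledoux and Talagrand, 1991; Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). If $\phi_1,\dots,\phi_m$ are $\rho$-Lipschitz on $[-C,C]$ and $K\subseteq[-C,C]^m$ is nonempty, then
$$\mathbb E\sup_{a\in K}\sum_{i=1}^m\sigma_i\phi_i(a_i)\le\rho\,\mathbb E\sup_{a\in K}\sum_{i=1}^m\sigma_ia_i .$$

**McDiarmid's inequality** (McDiarmid, 1989). If replacing any one argument changes $Z=\varphi(\xi_1,\dots,\xi_m)$ by at most $c$, then
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2mc^2/8}\qquad\text{for all }\lambda\ge0 .$$
This is the form from which the usual tail bound is deduced; see the proof of Theorem 6.2 in Boucheron et al. (2013).

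### B. Proof of Proposition 1

Let $X,U,W,\zeta$ be independent. The variables $X$ and $U$ are uniform on $[0,1]$, and $\zeta$ is uniform on $[-0.1,0.1]$. The variable $W$ equals $3$ with probability $1/3$ and $-3$ otherwise. Put $Y:=W+\zeta$, with output space $[-3.1,3.1]$. Then conditional mean independence holds, and $h^*=f^*=f^\dagger=-1$.

Let $\mathcal F$ consist of the two constants $-1$ and $2.9$. Both choices of $\mathcal H$ below contain $-1$ and have $C_{\mathcal H}=1$, so $B=4.1$. Take $n'=m$ and $n=m^2$, with $m\to\infty$ through even integers.

We use two observations. First, a class of constants bounded by $C$ has $\mathfrak R_k\le C/\sqrt k$. Second, $1$ is closer to $2.9$ than to $-1$, so
$$\widetilde h(U_i)=1\text{ for all }i\quad\Longrightarrow\quad\|\widetilde f-f^\dagger\|^2=3.9^2=15.21. \tag{6}$$

**Bounding $c_3$:** Fix $\delta=1/2$ and let
$$\mathcal H:=\{-1\}\cup\{h_S: S\subset[0,1],\ |S|\le m\},\qquad h_S:=1-0.9\cdot\mathbf 1_S,$$
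where $|S|$ denotes cardinality. For distinct points $u_1,\dots,u_k$ and any $h\in\mathcal H$,
$$\sum_{i=1}^k\sigma_ih(u_i)\le\Big|\sum_{i=1}^k\sigma_i\Big|+0.9\min\big\{m,\ \#\{i:\sigma_i=-1\}\big\}.$$
Sample points are almost surely distinct, so $\mathfrak R_m(\mathcal H)\le0.45+1/\sqrt m$ and $\mathfrak R_n(\mathcal H)\le1.9/m$. The right-hand side of Eq. (5) is thus at most $1.845\,c_3+o(1)$.

By the law of large numbers, the average first-step loss of the constant $-1$ converges in probability to $8+\operatorname{Var}\zeta$. For $S=\{U'_j:Y'_j<0\}$, that of $h_S$ converges to
$$\tfrac13\cdot2^2+\tfrac23\cdot3.1^2+\operatorname{Var}\zeta=7.74+\operatorname{Var}\zeta .$$
Hence, with probability tending to one, every empirical minimizer has the form $h_{S'}$. The chosen set $S'$ is finite and independent of $S_X$, so it almost surely contains no $U_i$. By Eq. (6), the error is $15.21$ with probability tending to one. Therefore $c_3\ge15.21/1.845>8$.

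**Bounding $c_4$:** Let $\mathcal H$ consist of the constants $-1$ and $1$, and let $\delta:=e^{-0.08m}$. All the complexities tend to zero, $\varepsilon_n\to0$, and $\varepsilon_{n'}=0.4$. The right-hand side of Eq. (5) is thus $6.724\,c_4+o(1)$.

We have $\widetilde h=1$ whenever $\sum_jY'_j>0$. This happens if exactly half of the $m$ copies of $W$ equal $3$ and the copies of $\zeta$ have a positive sum. For large $m$, the probability of that event is
$$\frac12\binom m{m/2}\Big(\frac29\Big)^{m/2}\ge\frac{(8/9)^{m/2}}{2(m+1)}\ge\frac{e^{-m/16}}{2(m+1)}>\delta .$$
By Eq. (6), the error is $15.21$ with probability greater than $\delta$. Therefore $c_4\ge15.21/6.724>2$. ∎

### C. Proof of Proposition 2

Substitute $\|h_w-Y\|^2=\|h_w-h^*\|^2+\|h^*-Y\|^2$ into $J_w(f_w,h_w)\le J_w(f^*,h^*)$ and drop the nonnegative term $\|f_w-h_w\|^2/w$. This gives the second inequality.

For the first, $f_w$ minimizes $\|f-h_w\|^2$ over $\mathcal F$. At $(f_w,h_w)$ we therefore have $\Delta_X=0$ and $\Delta_Y=\|h_w-h^*\|^2$. Lemma 1, whose proof uses only square integrability, gives $\|f_w-f^*\|^2\le4\|h_w-h^*\|^2$. ∎
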